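# Smoothing Spline ANOVA Densities and Gaussian White Noise with More Variables than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare $n$ observations from a log-density ANOVA model on $[0,1]^r$ with Gaussian white noise. The components are periodic with mixed smoothness $m>1/2$, each variable enters a bounded number of known terms of bounded order, and a strong spatial mixing condition holds. On polynomially shrinking neighborhoods, which a small pilot sample can locate, each experiment can be simulated from the other after multiplying the sample size by $1+o(1)$, provided $r\le n^{2m-1-\gamma}$ for some $\gamma>0$. The exponent $2m-1$ is optimal in both directions, already for independent coordinates. The factor $1+o(1)$ cannot be removed in general.

## 1. Introduction

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be independent observations on $[0,1]^r$ with density

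$$p_f=\frac{e^f}{\int e^f},\qquad f(\boldsymbol x)=\sum_{A\in\mathcal A}f_A(\boldsymbol x_A).$$

Here $\mathcal A$ is a known family of nonempty subsets of $\{1,\dots,r\}$. Each $f_A$ lies in a periodic tensor product Sobolev space of order $m$ and integrates to zero in each of its variables. Call this experiment $\mathcal D_n$.

For fixed $r$, Anonymous (2023) studies kernel ridge estimation of $f$ and its derivatives. The rate found there for $f$ is that of ANOVA regression (Lin, 2000). We ask whether the density model agrees with a Gaussian one in every decision problem, and for how many variables.

Fix a center $f_0$, with density $p_0$ and expectation $\mathbb E_0$. Let $\mathcal G_n$ be the white noise regression

$$dY=(f-\mathbb E_0f)\sqrt{p_0}\,d\boldsymbol x+n^{-1/2}dW\quad\text{on }[0,1]^r. \tag{1.1}$$

When $f_0=0$, this amounts to observing each $f_A$ in its own independent white noise. For experiments $\mathcal E=(P_f)$ and $\mathcal E'=(P'_f)$, Le Cam's deficiency is

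$$\delta(\mathcal E,\mathcal E')=\inf_{\mathsf K}\sup_f\mathrm{TV}(\mathsf KP_f,P'_f),$$

where $\mathsf K$ ranges over Markov kernels. For losses in $[0,1]$, any procedure in $\mathcal E'$ has a counterpart in $\mathcal E$ whose risk is larger by at most this amount.

Assume bounded degree and spatial mixing (Assumptions A and B below). Theorem 1 shows that, locally around $f_0$,

$$\delta(\mathcal D_{(1+o(1))n},\mathcal G_n)\to0,\qquad \delta(\mathcal G_{(1+o(1))n},\mathcal D_n)\to0\qquad\text{if } r\le n^{2m-1-\gamma}.$$

For cubic splines, $m=2$, this permits almost $n^3$ variables. If few components differ from those of $f_0$, then $r$ may be any power of $n$. Gaussian thresholds for detection, selection or estimation therefore carry over with their constants, whenever they are stable under a factor $1+o(1)$ in $n$.

Theorem 2 shows that both comparisons fail for $r=\lceil n^{2m-1+\gamma}\rceil$, even with polynomially more observations. Theorem 3 gives an instance of Theorem 1 in which the Le Cam distance between $\mathcal D_n$ and $\mathcal G_n$ tends to one. So ordinary asymptotic equivalence does not describe this regime.

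For univariate densities with Hölder smoothness above $1/2$, Nussbaum (1996) proved asymptotic equivalence with no change of sample size. Brown et al. (2004) gave explicit maps, Ray and Schmidt-Hieber (2018) found sharp rates, and Brown and Zhang (1998) proved failure at $1/2$. Reiß (2008) treats multivariate regression. Jirak et al. (2026) treat additive regression with a possibly growing number of components. These results do not cover dependent coordinates with $r>n$, where $\log p_f$ can be of order $r$ and a single observation can separate two parameters in the neighborhood.

Our proof draws the sample one coordinate at a time by rejection sampling. Each acceptance is decided by the exit of a Brownian motion, as in the embedding of Skorokhod (1965). The nonlinear terms of the likelihood turn out to be cheap to simulate, because the tensor product space is an algebra. The construction can be reversed with the help of a small Gaussian experiment, which we grow from pure noise using $o(n)$ observations.

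We also borrow the local conditional densities of Vecchia (1988), Bernoulli factories (Keane and O'Brien, 1994; Beskos et al., 2006), signed kernels (Lou et al., 2024) and the contrastive labels of Gutmann and Hyvärinen (2012).

## 2. Upper Bound

Let $\varphi_1=1$, $\varphi_{2i}(x)=\sqrt2\sin(2\pi ix)$ and $\varphi_{2i+1}(x)=\sqrt2\cos(2\pi ix)$. For $u=\sum u_{\boldsymbol i}\,\varphi_{i_1}\otimes\dots\otimes\varphi_{i_b}$, put

$$\|u\|_m^2=\sum(i_1\cdots i_b)^{2m}u_{\boldsymbol i}^2.$$

A sequence is *negligible* if it is $O(n^{-a})$ for every $a$. The objects $r,\mathcal A,f_0$ may depend on $n$.

**Assumption A.** *The constants $m>1/2$, $q$, $d$, $B$, $C_0$ are fixed. Each $A\in\mathcal A$ has at most $q$ elements, each index lies in at most $d$ sets of $\mathcal A$, $r\le n^{C_0}$, and $\max_A\|f_{0,A}\|_m\le B$.*

Given sets $N_j\ni j$, write $f^{(j)}=\sum_{A\subseteq N_j}f_A$.

**Assumption B.** *There are $V_n=n^{o(1)}$, a negligible $\delta_n>0$, and sets $N_j\ni j$ of size at most $V_n$, with each index in at most $V_n$ of them, such that*

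$$\big|\log p_f(x_j\mid\boldsymbol x_U)-\log p_{f^{(j)}}(x_j\mid\boldsymbol x_U)\big|\le\delta_n$$

*for all $\boldsymbol x$, $j$ and $U\not\ni j$, and all $f$ with continuous components and $\max_A\|f_A-f_{0,A}\|_{\sup}\le1/\log n$.*

This is a form of strong spatial mixing. Call two indices neighbors if they lie in a common $A$, and put $\beta=\max_j\sum_{A\ni j}(|A|-1)\|f_{0,A}\|_{\sup}$. Under Assumption A, it holds in each of the following cases.

* Every $A$ lies in an interval of bounded length, and $B$ is arbitrary. This includes additive models and nonparametric Markov chains. It follows from Doeblin's exponential forgetting, with $N_j=\{i:|i-j|\le\log^2n\}$.
* $\beta$ stays below a constant less than one, and the graph has uniformly subexponential growth, as a lattice does.
* $\beta\to0$, with no condition on growth.

The last two follow from Dobrushin's comparison theorem (Georgii, 2011, Chapter 8), which bounds the influence from graph distance $t$ by $C(\beta+C/\log n)^{t-2}$. Take for $N_j$ a ball whose radius is $\log n$ times a sequence tending slowly to infinity in the second case, and slowly to zero in the third.

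For fixed $\gamma>0$, let $\Theta_n$ consist of all $f$ with

$$\max_A\|f_A\|_m\le B,\qquad \max_A\|f_A-f_{0,A}\|_{L_2}\le n^{-\gamma},\qquad \sum_A\|f_A-f_{0,A}\|_m^2\le n^{2m-1-\gamma}. \tag{2.1}$$

For large $n$, the last condition follows from the first if at most $n^{2m-1-2\gamma}$ components differ from those of $f_0$, or if $r\le n^{2m-1-2\gamma}$.

**Theorem 1.** *Under Assumptions A and B, there is $c=c(m,\gamma)>0$ such that, with $n_+=n+\lceil n^{1-c}\rceil$ and parameter set $\Theta_n$,*

$$\delta(\mathcal G_{n_+},\mathcal D_n)\le n^{-c},\qquad\delta(\mathcal D_{n_+},\mathcal G_n)\le n^{-c}$$

*for all large $n$. How large $n$ must be depends only on the fixed constants and the sequences $V_n,\delta_n$.*

The center can be estimated from the data.

**Corollary 1.** *Let $r\le n^{2m-1-\gamma}$. Let every member of a class $\mathcal F$ satisfy Assumptions A and B in the role of $f_0$, with common constants and sequences. There are $c>0$ and an estimator $\widehat f\in\mathcal F$, based on $\lceil\sqrt n\rceil$ observations, such that both bounds of Theorem 1 hold over all of $\mathcal F$ when $\mathcal G$ denotes these observations followed by (1.1) with $f_0=\widehat f$.*

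We do not treat families $\mathcal A$ of unbounded degree, and we do not claim that Assumption B is necessary.

## 3. Some Lemmas

Write $a\lessapprox b$ if $a\le n^{o(1)}b$, uniformly in the sense of Theorem 1. Put $L=\lceil\log^2n\rceil$ and $g=f-f_0$.

Fix $m'\in(1/2,m)$ with $m-m'\le\gamma/4$, and write $\|\cdot\|=\|\cdot\|_{m'}$ for functions. Hölder's inequality gives $\|g_A\|\le\|g_A\|_{L_2}^{1-m'/m}\|g_A\|_m^{m'/m}$. Take $\kappa=\kappa(m,\gamma)>0$ small enough, and set

$$\varepsilon=n^{-\kappa},\qquad K=\varepsilon^{10}n.$$

Then (2.1) implies

$$\max_A\|g_A\|\lessapprox\varepsilon^{10},\qquad K^{-2m'}\sum_A\|g_A\|^2\lessapprox\varepsilon^{10}/n. \tag{3.1}$$

Fix an integer $k\ge2$, independent of $n$, with $n^2r\varepsilon^k\le1$. Write $\mathcal E\rightsquigarrow\mathcal E'$ if $\delta(\mathcal E,\mathcal E')\lessapprox\varepsilon$. Such relations can be composed and multiplied a bounded number of times. All simulation errors are in total variation.

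Let $\Pi$ be the projection onto the indices with $i_1\cdots i_b\le K$. We use three standard facts.

**(F1)** For functions of a bounded number of variables,

$$\|uv\|\le C\|u\|\|v\|,\qquad\|u\|_{\sup}\le C\|u\|,\qquad\|u-\Pi u\|_{L_2}\le K^{-m'}\|u\|.$$

The range of $\Pi$ is spanned by $\lessapprox K$ uniformly bounded basis functions. For the first inequality, see Lin (2000, Lemma 2.2). For noninteger order, it follows from Cauchy–Schwarz and $\sum_l(1+|l|)^{-2m'}(1+|i-l|)^{-2m'}\le C(1+|i|)^{-2m'}$.

**(F2)** Under $p_f$ or $p_{f^{(j)}}$, the conditional density of boundedly many coordinates, given any set of other coordinates, lies between two positive constants. This is clear when all other coordinates are given, and follows in general by averaging.

**(F3)** Consider $T$ i.i.d. positive semidefinite matrices of dimension $n^{O(1)}$, with operator norm at most $R$ and a mean of norm at most $\mu$. Except with negligible probability, their sum is within $C(\sqrt{TR\mu L}+RL)$ of its mean. This is the matrix Bernstein inequality (Tropp, 2012).

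### 3.1. Gaussian Observations and Coins

For a vector parameter $F$, let $\mathcal N(\Gamma)$ be the observation $Y\sim N(\Gamma F,\Gamma)$. By sufficiency, $\mathcal N(\Gamma_1)\otimes\mathcal N(\Gamma_2)$ is equivalent to $\mathcal N(\Gamma_1+\Gamma_2)$.

A *scheme* uses independent randomness and observes $dZ_t=\langle F,v_t\rangle dt+dW_t$ up to a stopping time that is almost surely finite for every $F$. The process $v_t$ is bounded and predictable, and the rules do not depend on $F$. The *cost* of the scheme is $\widehat\Gamma=\int v_tv_t^\top dt$. An observation $N(\langle F,v\rangle,1/t)$, said to have precision $t$, costs $tvv^\top$.

**Lemma 1.** *Let $\Gamma,D$ be deterministic positive semidefinite matrices. Let the following probabilities be uniform over the parameter set.*

*(i) If $\widehat\Gamma\preceq\Gamma$ with probability at least $1-\eta$, the record of the scheme can be simulated from $\mathcal N(\Gamma)$ with error $\eta$.*

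*(ii) If $\Gamma-D\preceq\widehat\Gamma\preceq\Gamma$ with probability at least $1-\eta$, then $\mathcal N(\Gamma)$ can be simulated with error $\eta$ from the record and an independent $\mathcal N(D)$.*

*Proof.* Stop the scheme early if its cost is about to violate $\widehat\Gamma\preceq\Gamma$. Then append an observation $Y'$ from $\mathcal N(\Gamma-\widehat\Gamma)$. By Girsanov's formula, for every vector $F$ the likelihood ratio of the enlarged record against $F=0$ is

$$\exp\{\langle F,Y\rangle-F^\top\Gamma F/2\},\qquad Y=\int v_t\,dZ_t+Y'.$$

It has mean one for every $F$, so $Y\sim N(0,\Gamma)$ when $F=0$. Hence $Y$ is sufficient and has law $N(\Gamma F,\Gamma)$. Drawing the record given $Y$ proves (i). On the event in (ii), $Y'$ can be generated from $\mathcal N(D)$, which proves (ii). □

A *coin* is a random variable with values $\pm1$.

**Lemma 2.** *The following simulations do not use the value of $b$.*

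*(i) If $|b|\le1/2$, an observation $N(b,1/L)$ yields a coin of mean $b$, with negligible error.*

*(ii) Let $\nu$ be a probability law with $\int e^{2|y|}d\nu\le C$. Then $L^3$ independent coins of mean $b$ yield a draw from the law proportional to $e^{by}\nu(dy)$, with negligible error.*

*(iii) Let $|b|\le\varepsilon$ and $0<s\le L^{-2}$. One coin $\zeta$ of mean $b$ and independent $\xi_l\sim N((sb)^l,L^{-4k})$, $2\le l\le k$, yield a draw from $N(sb,1)$ with error $O(\varepsilon^{k+1})$.*

*Proof.* (i) Clip the observation to $[-1,1]$ and toss a coin with that mean.

(ii) Propose $y$ from the law proportional to $e^{|y|}\nu(dy)$. Toss a Poisson number of coins, with mean number $2|y|$, and accept if all equal $\operatorname{sign}(y)$. Given $y$, acceptance has probability $e^{by-|y|}$, and its overall probability is bounded below. Except with negligible probability, $L$ proposals suffice and each uses at most $L^2$ coins.

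(iii) Let $\phi$ be the standard normal density and $H_l$ the monic Hermite polynomials. The function

$$\phi(y)\Big\{1+s\zeta y+\sum_{l=2}^k\xi_lH_l(y)/l!\Big\}$$

integrates to one. By the Hermite generating function, its expectation is within $O(\varepsilon^{k+1})$ of $\phi(y-sb)$ in $L_1$. Except with negligible probability, all $|\xi_l|\le L^{-k-1}$, and then the function is positive on $[-L,L]$. Its negative part thus has negligible expected mass. Draw from its normalized positive part. □

### 3.2. Tensor Product Space

Consider a family $u=(u_a)$ of $\lessapprox r$ functions, each of a bounded number of variables. The functions depend on $f$, but the index set does not. Call $u$ *small* if it satisfies (3.1). Let $\mathcal W(u;P)$ be the observation of all coefficients of all $\Pi u_a$, with independent $N(0,1/P)$ errors.

**Lemma 3.** *Let $u$ be small, $\varepsilon^9n\le T\le n$ and $tT\lessapprox\varepsilon^{-8}n$. For each $a$, let observed points $y_{a1},\dots,y_{aT}$ be i.i.d. with a density between two positive constants. Their law may depend on $f$, and dependence across $a$ is allowed. Consider conditionally independent observations $N(u_a(y_{ai}),1/t)$. Given the points, and with error $\lessapprox\varepsilon$, they can be simulated from an independent $\mathcal W(u;CtT)$, and they yield $\mathcal W(u;tT/C)$.*

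*Proof.* Replacing $u_a$ by $\Pi u_a$ costs a Kullback–Leibler divergence of at most

$$CtTK^{-2m'}\sum_a\|u_a\|^2\lessapprox\varepsilon^2.$$

Since $T\ge K/\varepsilon$, (F3) puts all Gram matrices of the basis at the points between $(T/C)I$ and $CTI$, except with negligible probability. Given the points, we are then comparing Gaussian experiments with ordered precision matrices. □

A *product family* of $u$ consists of functions $\prod_{i=1}^lu_{a_i}(y_{I_i})$ with $2\le l\le k$. Each $I_i$ lists distinct coordinates of $y$, and each $u_a$ occurs in $\lessapprox1$ products. If $u$ is small, so is any product family, by (F1). The next lemma shows that products can be observed more precisely than their factors.

**Lemma 4.** *If $u$ is small, $G$ is a product family of $u$, and $\varepsilon^4n\le P\le n$, then $\mathcal W(u;P)\rightsquigarrow\mathcal W(G;\varepsilon^{-3}P/C)$.*

*Proof.* Let $M=\varepsilon^{-2}$ and $T=\lceil\varepsilon^5P\rceil$. For each product, draw $T$ uniform points, and observe each factor at each point with precision $L^4M^2$. By Lemma 3, this needs total precision $\lessapprox M^2T\lessapprox\varepsilon P$ on each $u_a$. We obtain it by splitting $\mathcal W(u;P)$.

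At each point, Lemma 2(i) gives $L^3$ coins for each factor. We take their means to be $Mu_{a_i}$ for $i=1,2$, and $u_{a_i}$ for $i>2$. Multiplying coins gives $L^3$ coins whose mean is $M^2$ times the product. Lemma 2(ii), with $\nu=N(0,1)$, turns them into an observation of the product with precision $M^4$. Lemma 3 now gives precision $M^4T/C\ge\varepsilon^{-3}P/C$. □

### 3.3. Conditional Densities

Define

$$\pi_{f,j}(z\mid\boldsymbol x)=p_{f^{(j)}}(x_j=z\mid\boldsymbol x_{<j}),\qquad Q_f(\boldsymbol x)=\prod_j\pi_{f,j}(x_j\mid\boldsymbol x).$$

Assumption B gives $|\log(Q_f/p_f)|\le r\delta_n$. Thus $n$ draws from $Q_f$ and from $p_f$ differ negligibly, and (F2) holds for $Q_f$.

Write $\pi_{0,j}=\pi_{f_0,j}$, and let $E_j$ be expectation under $p_{f_0^{(j)}}$. For $\psi=\sum_A\psi_A$ in the ANOVA space, put

$$\begin{aligned}
w_j(\boldsymbol x,z)&=\log\frac{\pi_{f,j}(z\mid\boldsymbol x)}{\pi_{0,j}(z\mid\boldsymbol x)}=\log E_j[e^{g^{(j)}}\mid\boldsymbol x_{<j},z]-\log E_j[e^{g^{(j)}}\mid\boldsymbol x_{<j}],\\
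\ell_j\psi(\boldsymbol x,z)&=E_j[\psi^{(j)}\mid\boldsymbol x_{<j},z]-E_j[\psi^{(j)}\mid\boldsymbol x_{<j}].
\end{aligned}$$

Both depend on $\boldsymbol x$ only through coordinates in $N_j$, and $|w_j|\lessapprox\varepsilon^{10}$. Let $\overline{\mathbb E}$ denote expectation over $\boldsymbol x\sim Q_f$ and $z\sim\pi_{0,j}(\cdot\mid\boldsymbol x)$. Let $\Sigma$ be the matrix of $\operatorname{Var}_0\psi$ in the coefficients of $\psi=\Pi\psi$.

**Lemma 5.** *We have $I/C\preceq\Sigma\preceq n^{o(1)}I$ and $n\operatorname{Var}_0(g-\Pi g)\lessapprox\varepsilon^{10}$. Uniformly over $\psi=\Pi\psi$,*

$$\sum_j\overline{\mathbb E}(\ell_j\psi)^2=(1+O(\varepsilon))\operatorname{Var}_0\psi.$$

*Proof.* Partition the indices into at most $qd$ color classes, with no neighbors in the same class. Given the coordinates outside a class $J$, those in $J$ are independent, and $\psi$ is additive in them. Hence

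$$\operatorname{Var}_0\psi\ge\sum_{j\in J}\mathbb E_0\operatorname{Var}_0(\psi\mid\boldsymbol X_{-j})\overset{\text{(i)}}{\ge}C^{-1}\sum_{j\in J}\sum_{A\ni j}\|\psi_A\|_{L_2}^2.$$

Here (i) uses (F2) and the orthogonality of ANOVA components. Summing over classes gives $\Sigma\succeq I/C$.

Now let the $\psi_A$ be continuous and bounded by $n$. The derivative of $\log p_{f_0+t\psi}(x_j\mid\boldsymbol x_{<j})$ at $t=0$ is the martingale increment $\mathbb E_0[\psi\mid\boldsymbol x_{\le j}]-\mathbb E_0[\psi\mid\boldsymbol x_{<j}]$. That of $\log\pi_{f_0+t\psi,j}$ is $\ell_j\psi$. The two functions of $t$ have second derivatives bounded by $n^{O(1)}$, and they differ by at most $\delta_n$ for $|t|\le\sqrt{\delta_n}$. So their derivatives differ negligibly, and

$$\operatorname{Var}_0\psi=\sum_j\mathbb E_0(\ell_j\psi)^2+\text{a negligible term}.$$

By Jensen's inequality and (F2), the sum is $\lessapprox\sum_A\|\psi_A\|_{L_2}^2$. Applying this to unit vectors $\psi=\Pi\psi$, and to $g-\Pi g$, gives both upper bounds.

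Finally, factor the marginal density on $N_j$ by the chain rule and apply Assumption B to each factor. Its ratio under $p_f$ and $p_0$ is $1+O(n^{o(1)}\varepsilon^{10})$. Thus $\mathbb E_0$ may be replaced by $\overline{\mathbb E}$ with relative error $O(\varepsilon)$. □

**Lemma 6.** *There is a product family $G$ of $g$ with the following property. Let $F$ list the coefficients of $\Pi g$ and then those of $\Pi G$. Let $\Phi$ be analytic and bounded by a fixed constant on a fixed disc around zero, with real coefficients and $\Phi(0)=0$. There are vectors $v_j=v_j^\Phi(\boldsymbol x_{<j},z)$, not depending on $f$, such that:*

*(i) the first block of $v_j$ represents the functional $\Phi'(0)\ell_j$;*

*(ii) $\|\sum_jv_jv_j^\top\|_{\rm op}\lessapprox K$ for any choice of arguments, and $\|\sum_j\overline{\mathbb E}v_jv_j^\top\|_{\rm op}\lessapprox1$;*

*(iii) $\sum_j\overline{\mathbb E}\{\Phi(w_j)-\langle F,v_j\rangle\}^2\lessapprox\varepsilon^{10}/n$.*

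*Proof.* Replace $g$ by $tg$. Then $\Phi(w_j)$ is bounded and analytic for $|t|\le1/(C\|g^{(j)}\|_{\sup})$. At $t=1$, its Taylor polynomial of degree $k$ therefore has error $\lessapprox\varepsilon^{10(k+1)}$. The linear term is $\Phi'(0)\ell_jg$. Each further term is a polynomial, with bounded coefficients, in moments of $g^{(j)}$ given $(\boldsymbol x_{<j},z)$ or given $\boldsymbol x_{<j}$.

Write each product of moments as one expectation over conditionally independent copies, and expand $g^{(j)}$ into its components. This gives $\lessapprox1$ terms $c_a\int G_a\,d\lambda_{a,\boldsymbol x,z}$, with bounded $c_a$. Here $G_a$ is a product of between $2$ and $k$ components $g_A$ with $A\subseteq N_j$, and $\lambda_{a,\boldsymbol x,z}$ is the conditional law of its arguments. A coordinate shared by several copies counts as one argument. Let $G$ list all such products, for all $j$. The linear term has the same form with single factors.

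Define the block of $v_j$ for each term by

$$u\mapsto c_a\int\Pi u\,d\lambda_{a,\boldsymbol x,z}.$$

Its squared norm is $\lessapprox K$. By (F2), the averaged measure $\overline{\mathbb E}\lambda_{a,\boldsymbol x,z}$ has a bounded density, so

$$\overline{\mathbb E}\Big(\int u\,d\lambda_{a,\boldsymbol x,z}\Big)^2\le C\|u\|_{L_2}^2.$$

Each $j$ uses $\lessapprox1$ blocks, and each block is used by $\lessapprox1$ indices $j$. This proves (ii). Applying the last display to $G_a-\Pi G_a$ and $g_A-\Pi g_A$, and using (3.1), proves (iii). □

## 4. Density Estimation

We first extract a weak Gaussian experiment from a small part of the sample.

**Lemma 7.** *If $n_1=\lceil\varepsilon^{1/2}n\rceil$, then $\mathcal D_{n_1}\rightsquigarrow\mathcal W(g;\varepsilon^{2/3}n)$.*

*Proof.* Put $g_{[j]}=\sum_{A\ni j}g_A$ and

$$h_j=\log\frac{p_f(x_j\mid\boldsymbol x_{-j})}{p_0(x_j\mid\boldsymbol x_{-j})}=g_{[j]}-\log\int e^{g_{[j]}}p_0(x_j\mid\boldsymbol x_{-j})\,dx_j,\qquad u_j=\tanh(h_j/2).$$

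These functions involve only $j$ and its neighbors.

We check that $u=(u_j)$ is small. The normalizing function of $p_0(x_j\mid\boldsymbol x_{-j})$ lies in a set $\{Z:\|Z\|_m\le C,\ Z\ge1/C\}$, which is compact for $\|\cdot\|$. By Wiener's lemma for polynomial weights, each element of this set is invertible in the algebra (F1). Inversion is continuous, so $\|p_0(x_j\mid\boldsymbol x_{-j})\|\le C$. Power series now give $\|u_j\|\le C\sum_{A\ni j}\|g_A\|$, as required.

Take one observation and one color class. For each $j$ in the class, toss a fair coin $\zeta_j$. If $\zeta_j=-1$, redraw $X_j$ from $p_0(\cdot\mid\boldsymbol X_{-j})$. Let $y_j$ list the resulting values at $j$ and its neighbors. By Bayes' formula, given the whole resulting vector, the $\zeta_j$ are independent with means $u_j(y_j)$. By (F2), $y_j$ has a density between two positive constants.

Split the sample into $3k+1$ batches, and each batch among the colors. Each batch then provides $T\asymp\varepsilon^{1/2}n$ such points and coins for every $j$. For $0<s\le L^{-2}$, we claim that

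$$\mathcal W(su;\varepsilon T)\otimes(\text{one batch})\rightsquigarrow\mathcal W(su;T/C). \tag{4.1}$$

Indeed, Lemma 4 gives the powers $(su_j)^l$, $2\le l\le k$, with precision $\varepsilon^{-2}T/C$. Lemma 3 gives their values at the points with precision $L^{4k}$. Lemma 2(iii) combines these with the coins into observations $N(su_j(y_j),1)$, with total error $O(nr\varepsilon^{k+1})$. Lemma 3 then proves (4.1).

Apply (4.1) successively with $s_i=L^{-2}\varepsilon^{k-i/3}$, $i=0,\dots,3k$. Each output equals $\mathcal W(s_{i+1}u;\varepsilon^{2/3}T/C)$, which dominates the next input. The first input may be replaced by pure noise, since the divergence is $\lessapprox nrs_0^2\le\varepsilon^2$. We end with $\mathcal W(u;T/(CL^4))$.

Spend half of this precision on the powers of $u_j$, using Lemma 4. Then form the Taylor polynomial of degree $k$ of $h_j=2\operatorname{artanh}u_j$. Its remainder is $\lessapprox\varepsilon^{10(k+1)}$, so we obtain $\mathcal W(h;T/(C'L^4))$. For $A\ni j$, the coefficients of $\Pi g_A$ are among those of $\Pi h_j$, because $h_j-g_{[j]}$ does not depend on $x_j$. Since $T/(C'L^4)\ge\varepsilon^{2/3}n$, the lemma follows. □

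***Proof of Theorem 1.*** Take $F$ from Lemma 6, and define the block matrices

$$\Gamma_0=\operatorname{diag}(n\Sigma,0),\qquad D=\operatorname{diag}(\varepsilon^{3/4}nI,\ \varepsilon^{-2}nI).$$

By Lemma 5, replacing $g$ by $\Pi g$ in (1.1) costs a divergence $\lessapprox\varepsilon^{10}$. Together with Lemma 4, this gives

$$\mathcal G_n\rightsquigarrow\mathcal N(\Gamma_0)\rightsquigarrow\mathcal G_n,\qquad \mathcal W(g;\varepsilon^{2/3}n)\rightsquigarrow\mathcal N(D). \tag{4.2}$$

*Step 1: a Brownian rejection sampler.* A Brownian motion with drift $a$, started at zero, leaves $(-\varepsilon,1-\varepsilon)$ at the top with probability

$$S(a)=\frac{1-e^{-2a\varepsilon}}{1-e^{-2a}}.$$

Uniformly in $\varepsilon\le1/2$, the function $\log(S(a)/\varepsilon)=(1-\varepsilon)a+O(a^2)$ has a bounded analytic inverse $\alpha$ on a fixed disc. Thus $S(\alpha(w))=\varepsilon e^w$ and $\alpha'(0)=1/(1-\varepsilon)$.

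Let $\tau$ be the exit time. At drift zero, $\mathbb E\tau=\varepsilon(1-\varepsilon)$ and $\mathbb E\tau^2\le\varepsilon$. The likelihood ratio at drift $a$ is $e^{aZ_\tau-a^2\tau/2}$, so

$$\mathbb E_a\tau=\varepsilon(1-\varepsilon)(1+O(|a|)). \tag{4.3}$$

Let $\nu^\pm$ be the law of $\tau$ at drift zero, given the side of exit. If that side has probability $x\in\{\varepsilon,1-\varepsilon\}$, then $\int e^{2\tau}d\nu^\pm=\sin(2x)/(x\sin2)\le2/\sin2$.

Generate $n$ independent vectors as follows. Given $\boldsymbol x_{<j}$, propose $z\sim\pi_{0,j}(\cdot\mid\boldsymbol x)$ and run a Brownian motion with drift $\alpha(w_j(\boldsymbol x,z))$. Accept $z$ as $x_j$ if it exits at the top, and otherwise repeat. A proposal is accepted with overall probability exactly $\varepsilon$, and the accepted vectors have law $Q_f$. Let $\mathcal R$ be the record of all proposals and paths. Then $\mathcal R\rightsquigarrow\mathcal D_n$.

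Let $\mathcal R'$ be the same procedure with drifts $\langle F,v_j^\alpha\rangle$. It is a scheme. Girsanov's formula, Wald's identity, (4.3) and Lemma 6(iii) give

$$\mathrm{KL}(\mathcal R,\mathcal R')\le Cn\sum_j\overline{\mathbb E}\{\alpha(w_j)-\langle F,v_j^\alpha\rangle\}^2\lessapprox\varepsilon^{10}. \tag{4.4}$$

*Step 2: the cost.* Let $\widehat\Gamma=\sum\tau\,v_j^\alpha(v_j^\alpha)^\top$, summed over all proposals. Under $\mathcal R$, Wald's identity, (4.3) and Lemmas 5 and 6 show that $\|\mathbb E\widehat\Gamma\|_{\rm op}\lessapprox n$. They also show that the first diagonal block of $\mathbb E\widehat\Gamma$ lies between $(1\pm C\varepsilon)n\Sigma$.

Except with negligible probability, every coordinate needs at most $L/\varepsilon$ proposals and every $\tau\le L$. Truncating at these levels changes the mean negligibly. Each of the $n$ vectors then contributes a matrix of norm $\lessapprox K/\varepsilon$. By (F3), $\|\widehat\Gamma-\mathbb E\widehat\Gamma\|_{\rm op}\le\varepsilon^4n$, except with negligible probability.

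On this event, the first diagonal, off-diagonal and second diagonal blocks of $D^{-1/2}(\widehat\Gamma-\Gamma_0)D^{-1/2}$ have norms $\lessapprox\varepsilon^{1/4}$, $\varepsilon^{5/8}$ and $\varepsilon^2$. Hence

$$\Gamma_0-D/4\preceq\widehat\Gamma\preceq\Gamma_0+D/4.$$

By (4.4), this also holds under $\mathcal R'$ with probability $1-O(\varepsilon)$. Lemma 1 with $\Gamma=\Gamma_0+D/4$ gives

$$\mathcal N(\Gamma_0+D/4)\rightsquigarrow\mathcal R,\qquad\mathcal R\otimes\mathcal N(D/2)\rightsquigarrow\mathcal N(\Gamma_0). \tag{4.5}$$

*Step 3: recovering the record from the sample.* We show that

$$\mathcal D_n\otimes\mathcal N(D/2)\rightsquigarrow\mathcal R. \tag{4.6}$$

Use the sample as the accepted vectors. Given these, the rest of $\mathcal R$ is generated independently for each vector and coordinate, in four stages:

1. The number of rejections is geometric with parameter $\varepsilon$.
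2. The rejected proposals are i.i.d. with density proportional to $(1-\varepsilon e^{w_j})\pi_{0,j}$.
3. Each exit time has law proportional to $e^{-\alpha(w_j)^2\tau/2}\nu^\pm(d\tau)$.
4. Each path is drawn given its exit time and side, from a law that does not depend on the drift.

Only stages 2 and 3 involve $f$. With negligible error, we cap the number of proposals at $L/\varepsilon$.

For stage 2, draw $z\sim\pi_{0,j}$ and keep it if a coin of mean $-\varepsilon e^{w_j}$ shows $+1$. Allow $L$ trials. By Lemma 2(i), each coin needs an observation of $\Phi_1(w_j)=e^{w_j}-1$ with precision $L\varepsilon^2$. The total precision for one coordinate of one vector is at most $L^3\varepsilon$.

For stage 3, Lemma 2(i) and (ii) need an observation of $\Phi_2(w_j)=-\alpha(w_j)^2/2$ with precision $L^4$ per proposal. The total for one coordinate is at most $L^5/\varepsilon$.

Up to negligible error, every point $z$ at which an observation is made has conditional density at most $2\pi_{0,j}$ given $\boldsymbol x_{<j}$. By Lemma 6(iii), replacing each $\Phi_i(w_j)$ by $\langle F,v_j^{\Phi_i}\rangle$ costs a divergence $\lessapprox\varepsilon^9$. Given the sample, the result is a scheme.

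By Lemma 6(ii) and (F3), with probability $1-O(\varepsilon)$ the cost of stage 2 has norm $\lessapprox\varepsilon n$, and that of stage 3 has norm $\lessapprox n/\varepsilon$. The latter is confined to the second block, since $\Phi_2'(0)=0$. The total is thus at most $D/2$. Lemma 1(i), applied conditionally on the sample, proves (4.6).

*Step 4: conclusion.* Take $c=\kappa/2$, so that $n_+=n+n_1$. Since $\Sigma\succeq I/C$, Lemma 5 gives $\mathcal G_{n_1}\rightsquigarrow\mathcal W(g;\varepsilon^{2/3}n)$. By (4.2) and (4.5),

$$\mathcal G_{n_+}\rightsquigarrow\mathcal N(\Gamma_0)\otimes\mathcal N(D)\rightsquigarrow\mathcal R\rightsquigarrow\mathcal D_n.$$

By Lemma 7, (4.2), (4.6) and (4.5),

$$\mathcal D_{n_+}\rightsquigarrow\mathcal D_n\otimes\mathcal N(D)\rightsquigarrow\mathcal R\otimes\mathcal N(D/2)\rightsquigarrow\mathcal N(\Gamma_0)\rightsquigarrow\mathcal G_n.$$

Both errors are at most $n^{o(1)}\varepsilon\le n^{-c}$. □

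***Proof of Corollary 1.*** The joint density of $X_j$ and its neighbors is a mixture of their conditional densities given all other coordinates. These are uniformly Hölder, since $m>1/2$, and lie between two positive constants. By Hoeffding's inequality, histograms based on $\lceil\sqrt n\rceil$ observations estimate all $r$ such densities within $n^{-c_1}$ in supremum norm, for some $c_1>0$, except with negligible probability.

For $A\ni j$, the function $f_A$ is the $A$-th ANOVA component of the logarithm of this density. We thus estimate every $f_A$ within $Cn^{-c_1}$. Choose $\widehat f$ closest to these estimates in a finite $n^{-c_1}$-net of $\mathcal F$, for the distance $\max_A\|\cdot\|_{L_2}$. Then (2.1) holds with center $\widehat f$ and a smaller $\gamma$. Apply Theorem 1 conditionally on the pilot sample, and decrease $c$ to absorb its size and failure probability. □

## 5. Lower Bound

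In this section $\mathcal A$ consists of the singletons, $f_0=0$ and $0<\gamma\le1/2$. The coordinates are independent, so Assumption B holds with $N_j=\{j\}$. The first result exploits frequencies above $n$, in the spirit of Brown and Zhang (1998).

**Theorem 2.** *Let $m>1/2$ and $r=\lceil n^{2m-1+\gamma}\rceil$, and impose only the first two conditions of (2.1). With $c=\gamma/(16m)$ and $N=\lceil n^{1+c}\rceil$,*

$$\delta(\mathcal G_N,\mathcal D_n)\to1,\qquad\delta(\mathcal D_N,\mathcal G_n)\to1.$$

***Proof of Theorem 2.*** Define

$$J=\lceil n^{1+4c}\rceil,\qquad b=(B\wedge1)(J+1)^{-m},\qquad e(x)=J^{-1/2}(\varphi_2(x),\dots,\varphi_{J+1}(x)).$$

Take $f_j=b\langle\sigma_j,e\rangle$, with $\sigma_j$ independent and uniform on $\{\pm1\}^J$. These functions are admissible. Moreover, $\|f_j\|_{L_2}=b$, $\|f_j\|_{\sup}\le b\sqrt{2J}\to0$ and $rnb^2\asymp n^{\gamma/2}$.

For sample size $\nu\in\{n,N\}$, define the score vectors

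$$t_j=b\sum_{i\le\nu}e(X_{ij})\ \text{ in }\mathcal D_\nu,\qquad t_j=\nu b\int e(x_j)\,dY=\frac{\nu b^2}J\sigma_j+b\sqrt{\frac\nu J}\,\xi_j\ \text{ in }\mathcal G_\nu,$$

where the $\xi_j$ are independent standard normal vectors. In both experiments, the likelihood factorizes over $j$. The $j$-th factor is proportional to $\exp\{\langle\sigma_j,t_j\rangle+O(\nu b^2)\}$.

Call the data *regular* if $|t_j|^2\le\nu b^2L$ for all $j$ and, in the Gaussian case, also $\sup_x|\langle t_j,e(x)\rangle|\le b\sqrt{\nu L/J}$ for all $j$. True data are regular except with negligible probability. For the sample, this follows from Hoeffding's inequality for vectors and $|\mathbb Ee(X_{ij})|\le Cb/\sqrt J$. For white noise, it follows from Gaussian tail bounds on a grid of polynomial size.

Consider either comparison. Let $t_j$ belong to the source experiment, of size $N$, and $t_j'$ to the target, of size $n$. Put

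$$T=\sum_j\langle\sigma_j,t_j'\rangle.$$

For true target data, $T$ has mean $(1+o(1))rnb^2$ and variance $O(rnb^2)$, given $\sigma$. Hence the event

$$E=\{\text{the target data are regular and }T\ge rnb^2/2\}$$

has probability tending to one.

Now let a Markov kernel produce the target data from the source, and suppose both are regular. One is a sample and the other is Gaussian, so

$$|\langle t_j,t_j'\rangle|\le b^2N\sqrt{NL/J}=o(nb^2).$$

Given both data sets, the $\sigma_j$ are independent and have their posterior laws given the source. Since $Nb^2L\to0$, the posterior density relative to the uniform law is $1+\langle\sigma_j,t_j\rangle+\rho_j$, with $\|\rho_j\|_{L_2}=O(Nb^2L)$. The posterior mean of $\langle\sigma_j,t_j'\rangle$ is therefore

$$\langle t_j,t_j'\rangle+O\big(Nb^2L\cdot b\sqrt{nL}\big)\overset{\text{(i)}}{=}o(nb^2),$$

where (i) uses $b\le J^{-1/2}$. Its posterior variance is $O(nb^2L)$, by the Cauchy–Schwarz and Khintchine inequalities.

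Chebyshev's inequality bounds the conditional probability of $E$ by $CL/(rnb^2)\to0$. Thus, for every kernel, the total variation error averaged over $\sigma$ is at least $1-o(1)$, uniformly in the kernel. □

**Theorem 3.** *Let $2\gamma<2m-1$ and $r=\lceil n^{1+\gamma}\rceil$. On $\Theta_n$, where Theorem 1 applies, $\delta(\mathcal G_n,\mathcal D_n)\to1$.*

***Proof of Theorem 3.*** Let $\psi(x)=\cos2\pi x+\cos4\pi x$, so that $\int\psi^2=1$ and $\int\psi^3=3/4$. For independent fair signs $\sigma_j$, take $f_j=n^{-1/2}\psi$ if $\sigma_j=1$, and $f_j=0$ otherwise. Then $\sum_j\|f_j\|_m^2=O(n^\gamma)$, so $f\in\Theta_n$ for large $n$.

Consider actions $|a_j|\le(\log n)^{2/3}$ with total loss $\sum_je^{-\sigma_ja_j/2}$. Without the bound on $a_j$, the Bayes action is the log likelihood ratio, and the Bayes risk of one coordinate is the Hellinger affinity. The log likelihood ratio is sub-Gaussian with bounded mean and variance proxy, so the bound changes this risk negligibly. The affinities are

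$$\rho_{\mathcal G}=e^{-1/8},\qquad\rho_{\mathcal D}=\frac{\big(\int e^{\psi/(2\sqrt n)}\big)^n}{\big(\int e^{\psi/\sqrt n}\big)^{n/2}}=\exp\Big\{-\frac18-\frac3{64\sqrt n}+O(n^{-1})\Big\}.$$

Each summand of the loss is at most $n^{o(1)}$. By Hoeffding's inequality, the Bayes rule in $\mathcal D_n$ has loss at most $r\rho_{\mathcal D}+n^{o(1)}\sqrt r$, with probability tending to one.

In $\mathcal G_n$, given the data and any action, the summands are independent. Their conditional means are at least the minimal posterior losses, which are i.i.d. Two applications of Hoeffding's inequality show that every rule has loss at least $r\rho_{\mathcal G}-n^{o(1)}\sqrt r$, with probability tending to one uniformly over rules.

The gap $r(\rho_{\mathcal G}-\rho_{\mathcal D})$ has order $n^{\gamma/2}\sqrt r$. Applying the Bayes rule of $\mathcal D_n$ to a simulated sample gives a rule in $\mathcal G_n$. Its loss therefore separates simulated samples from true ones with probability tending to one. □
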